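# Mass Production of Decision Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Hancock, Jiang, Li and Tromp [3] showed that taking the exclusive-OR of $m$ independent copies of a function raises its decision tree size exactly to the $m$th power. We ask whether decision lists obey a similar law, even approximately. They do not: a list for $m$ copies can be essentially as short as the shortest list for one.

For every fixed $m$ we construct total Boolean functions of $n$ variables whose shortest decision list, with arbitrary monomials, has length $L=2^{n^{\Omega(1)}}$, while a single list of length $L^{1+O(1/\log n)}$ computes their values on $m$ independent inputs, and hence the exclusive-OR of these values. The exponent 1 is optimal. We also give samples of $O(L\log^{m-1}L)$ examples that need 1-decision lists of length $L$, although $m$ copies have an $m$-decision list of length $O(L\log^{m-1}L)$.

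## 1 Introduction

This paper studies the length of decision lists that solve several independent instances of a problem. Write $\mathrm{DL}(f)$ for the length of a shortest decision list for $f$. Let $f^m$ map $m$ inputs to the vector of their $f$-values, and let $f^{\oplus m}$ be the exclusive-OR of these values. Then

$$\mathrm{DL}(f)\le \mathrm{DL}(f^{\oplus m})\le \mathrm{DL}(f^m)\le \mathrm{DL}(f)^m .$$

The first inequality comes from fixing all inputs but one. The last comes from listing all $m$-tuples of rules in lexicographic order.

For decision trees the analogous upper bound is always tight. This is Lemma 16 of [3], where it is used to amplify hardness of approximation. For $k$-decision lists the same paper amplifies by a different device, a multiplication of covering problems. It is natural to ask whether the exclusive-OR would have worked for lists too. Is $\mathrm{DL}(f\oplus f)$ always close to $\mathrm{DL}(f)^2$? Failing that, are there $m$ and $\epsilon>0$ such that $\mathrm{DL}(f^{\oplus m})\ge \mathrm{DL}(f)^{1+\epsilon}/\mathrm{poly}(n)$ for all $f$ on $n$ variables?

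Our main result answers both questions negatively. For each $m$ there are total functions with

$$\mathrm{DL}(f)=2^{n^{\Omega(1)}}\qquad\text{and}\qquad \mathrm{DL}(f^m)\le \mathrm{DL}(f)^{1+O(1/\log n)} .$$

The lower bound on $\mathrm{DL}(f)$ allows monomials of any width, with negations. It follows that the product law for trees breaks down completely once a node may test a monomial instead of a variable.

We have not found this question in the literature, and the closest results suggest the opposite answer. The law for trees also appears in Savický [11] and is used and extended by Koch, Strassle and Tan [7]. For covers by monochromatic subcubes, that is, for DNF size plus CNF size, it holds up to a factor $O(n)$ per copy. The reason is that fractional cover numbers multiply and are within this factor of the integral ones [9, 5]. Decision lists generalize both models, and Rossman [10] showed that they shrink under random restrictions much as trees do. Computing many copies for the price of one is known as *mass production*, and was discovered by Uhlig [12] for Boolean circuits. His circuits share intermediate results between copies. A decision list has no intermediate results, so the saving has to come from the order of its rules.

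## 2 Decision Lists and Ordered Covers

Throughout, $m\ge2$ is fixed, and all constants, including those in $O(\cdot)$, may depend on $m$. Logarithms are binary. We use the following notions.

- A *sample* $M$ is a partial Boolean function. We define $M^j$ as for total functions.
- A *decision list* is a sequence of rules, each consisting of a monomial and a value. It computes $M$ if every example satisfies some rule, and the first rule it satisfies has the correct value. Thus a default rule counts towards the length. In a *$j$-decision list*, monomials have at most $j$ literals.
- A *system* $H$ consists of a finite set $X$ of points, a labeling $\lambda:X\to\{0,1\}$, and an indexed family of subsets of $X$, called its *sets*. This is an instance of the $(P,N)$ Covering problem of [3]. We write $N(p)$ for the collection of sets containing $p$. The *degree* of $H$ is $\max_p|N(p)|$.
- A sequence of subsets of $X^j$ is *admissible* if, for each member, the tuples that lie in it and in no earlier member all have the same label vector. The sequence *covers* every subset of its union.
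- A *box* is a product of $j$ sets of $H$. We write $s_j(H)$ for the least length of an admissible sequence of boxes covering $X^j$, and put $s_0(H)=1$. Lexicographic order gives $s_j(H)\le s_1(H)^j$. If $s_1(H)$ is finite, then $N(p)$ is non-empty and determines $\lambda(p)$.
- An *obstacle* for a family $\mathcal G$ of subsets of $X$ is a subset $R\subseteq X$ containing both labels, such that every member of $\mathcal G$ either misses $R$ or meets it in both labels.

If $\mathcal G$ has an obstacle $R$, then no admissible sequence from $\mathcal G$ covers $X$, because the first member to meet $R$ would violate admissibility.

Two published results will be needed.

**Theorem 1**

1. *(Margulis, Gabber–Galil [2]; see [4, Theorem 8.2].) Join each $(x,y)\in\mathbb Z_N^2$ to $(x\pm2y,y)$, $(x\pm(2y+1),y)$, $(x,y\pm2x)$ and $(x,y\pm(2x+1))$. The random walk operator of this 8-regular multigraph has norm at most $5\sqrt2/8$ on functions of mean zero.*

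2. *(Barrington [1].) Suppose membership in $U\subseteq\{0,1\}^n$ is decided by a fan-in 2 circuit of depth $e$. Then there are $t\le4^e$ maps $\gamma_1,\dots,\gamma_t:\{0,1\}^n\to S_5$, each depending on one variable, such that $x\in U$ iff $\gamma_1(x)\cdots\gamma_t(x)=1$.*

Section 3 builds a system in which $s_m$ exceeds $s_1$ by only a polylogarithmic factor. This settles the case of 1-decision lists. A general monomial, however, can intersect sets, and intersections make that system trivial. Section 4 introduces a power operation that makes intersections unprofitable while preserving the saving, and encodes the result in few variables. Section 5 extends the resulting sample to a total function.

## 3 Mass Production for 1-Decision Lists

We start from a standard Set Covering instance with an integrality gap. Its points are the small subsets $I$ of $[d]=\{1,\dots,d\}$, and its $i$th set consists of those $I$ with $i\notin I$. A cover needs a constant fraction of the $d$ sets. Yet any $m$ points lie in a common set, so $m$ copies are covered by the $d$ "diagonal" boxes. We stack many such instances, using points of both labels to block sets in the manner of [3]. We then show that $m$ copies can stay close to the diagonal throughout the stack.

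### 3.1 A Layered Covering Problem

Put $\delta=1/(4m)$. Choose a positive integer $e$ with $(5\sqrt2/8)^{2e}\le\delta^3/2$, and let $d=4\cdot8^e$. Let $\mathcal I$ be the family of subsets of $[d]$ of size at most $2\delta d$. No $m$ members of $\mathcal I$ have union $[d]$.

The directed graph $D_h$ has levels $0,\dots,h$, and level $\ell$ is a copy of $\mathbb Z_{2^\ell}^2$. The node at level 0 is the *root*, and the nodes at level $h$ are *leaves*. An index $i\in[d]$ specifies $e$ steps in the graph of Theorem 1, together with two bits $a_1,a_2$. If these steps lead from a non-leaf $u$ to $(v_1,v_2)$ within its level, then the *child* $c(u,i)$ is the node $(2v_1+a_1,2v_2+a_2)$ of the next level. Every non-root node equals $c(u,i)$ for exactly $d/4$ pairs $(u,i)$.

**Claim 2** *Suppose at most a $\delta$ fraction of level $\ell+1$ is marked. Then at most a $\delta/2$ fraction of the nodes $u$ at level $\ell$ have $c(u,i)$ marked for more than $2\delta d$ indices $i$.*

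**Proof.** For $v$ at level $\ell$, let $\varphi(v)$ be the marked fraction of the four nodes $(2v_1+a_1,2v_2+a_2)$. The fraction of indices with $c(u,i)$ marked is $(A^e\varphi)(u)$, where $A$ is the random walk operator. This function of $u$ has mean at most $\delta$ and variance at most $\delta^3/2$. Apply Chebyshev's inequality. ■

We define systems $H_r(h)$ for $1\le r\le m$ and $h\ge0$. The points of $H_1(h)$ are the pairs $(a,b)\in[4^h]\times\{0,1\}$, with label $b$. Its sets are the singletons.

For $r\ge2$, give each node $u$ of $D_h$, at level $\ell$ say, a *region*

$$Z_u=\{(u,I,y): I\in\mathcal I,\ y\text{ a point of }H_{r-1}(h-\ell)\}.$$

The points of $H_r(h)$ are the points of these regions, and $(u,I,y)$ has the label of $y$. There are three kinds of sets:

- the *local sets* $\{u\}\times\mathcal I\times B$ of $u$, for each set $B$ of $H_{r-1}(h-\ell)$;
- the *edge sets* $E_{u,i,b}=\{(u,I,y)\in Z_u: i\notin I,\ \lambda(y)=b\}\cup Z_{c(u,i)}$, for each non-leaf $u$, each $i\in[d]$ and each $b\in\{0,1\}$;
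- two *final sets* $F_0,F_1$, where $F_b$ consists of $Z_{\rm root}$ and all points with label $b$.

**Claim 3** *Let $c_r=(\delta/2)^{r-1}$. Every family $\mathcal G$ of fewer than $c_r4^h$ sets of $H_r(h)$ has an obstacle.*

**Proof.** For $r=1$, some pair $\{(a,0),(a,1)\}$ is missed by all of $\mathcal G$.

Let $r\ge2$. Call a node at level $\ell$ *paid* if at least $c_{r-1}4^{h-\ell}$ of its local sets belong to $\mathcal G$. Less than a $\delta/2$ fraction of each level is paid. Working from the leaves to the root, let $I_u$ be the set of indices $i$ with $c(u,i)$ marked, which is empty for a leaf. Mark $u$ if it is paid or if $|I_u|>2\delta d$. By Claim 2 and induction, at most a $\delta$ fraction of each level is marked. In particular the root is unmarked.

For an unmarked $u$ we have $I_u\in\mathcal I$. Induction on $r$ also gives an obstacle $R_u$ for those sets $B$ whose local copies at $u$ belong to $\mathcal G$. Put

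$$R=\bigcup_{u\text{ unmarked}}\{u\}\times\{I_u\}\times R_u .$$

A local set in $\mathcal G$ misses $R$ or meets it in both labels, by the choice of $R_u$. A final set, or an edge set with an unmarked child, contains the region of an unmarked node, so it meets $R$ in both labels. If $c(u,i)$ is marked, then either $u$ is marked or $i\in I_u$, and in both cases $E_{u,i,b}$ misses $R$. ■

### 3.2 Covering Several Copies

The next lemma is the source of the saving. It advances all $j$ copies by one step while paying for only $j-1$ of them.

**Lemma 4** *Let $Z\subseteq X$, let $j\ge1$ and let $s\ge1$. Suppose that, for each $1\le i<j$, some admissible sequence of at most $s$ boxes has union exactly $Z^i$. Let $E_0,E_1$ be sets such that all points of $E_b\setminus Z$ have label $b$. Then an admissible sequence covering $Z^j$ can be extended, by at most $3^js$ boxes, to one covering $(Z\cup E_0\cup E_1)^j$.*

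**Proof.** The *type* of a tuple in $(Z\cup E_0\cup E_1)^j$ is the set of coordinates at which it lies in $Z$. Type $[j]$ is already covered. We treat the other types $J$ in order of decreasing size.

For each choice of bits $(b_i)_{i\notin J}$, append the sequence for $Z^{|J|}$ on the coordinates in $J$, with the set $E_{b_i}$ on each coordinate $i\notin J$. For $J=\emptyset$ this is a single box. These runs cover all tuples of type $J$.

A tuple in one of the new boxes has a type containing $J$. If it is not yet covered, its type is exactly $J$. Its labels outside $J$ are then the $b_i$, and its labels on $J$ are determined by admissibility of the sequence for $Z^{|J|}$. The number of runs is at most $\sum_J2^{j-|J|}=3^j$. ■

**Claim 5** *For $1\le j\le r\le m$ we have $s_j(H_r(h))=O(4^h(h+1)^{j-1})$.*

**Proof.** We use induction on $r$, the case $r=1$ being clear. For $r\ge2$ we cover $Z_u^j$ for every node $u$, from the leaves to the root. A leaf takes at most $s_1(H_{r-1}(0))^j=O(1)$ boxes of local sets.

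Let $u$ be at level $\ell-1$, and suppose its children have been treated. For each $i\in[d]$, apply Lemma 4 with $Z=Z_{c(u,i)}$ and $E_b=E_{u,i,b}$. If $j=1$ we may take $s=1$. If $j\ge2$, the local sets of the child and the induction hypothesis give $s=O(4^{h-\ell}(h+1)^{j-2})$, since $j-1\le r-1$.

For any $j$ points of $Z_u$, some index $i$ lies in none of their components $I$. All $j$ points then belong to $E_{u,i,0}\cup E_{u,i,1}$. So these $d$ applications cover $Z_u^j$.

There are $O(4^\ell)$ applications at level $\ell-1$. Summing over the levels gives $O(4^h)$ boxes if $j=1$, and $O(4^h(h+1)^{j-1})$ boxes if $j\ge2$. A last application, with $Z=Z_{\rm root}$ and $E_b=F_b$, covers $X^j$ within the same bound. ■

We collect the properties of the construction.

**Theorem 6** *There are constants $c>0$ and $\Delta$ such that, for all $h\ge2$, the system $H=H_m(h)$ satisfies the following.*

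1. *It has $O(4^hh^{m-1})$ points and sets, and degree at most $\Delta$.*
2. *Every family of fewer than $c\,4^h$ sets has an obstacle.*
3. *$s_j(H)=O(4^hh^{j-1})$ for $1\le j\le m$.*
4. *The sets have names of a common length $O(h)$. A fan-in 2 circuit of depth $O(\log h)$ decides, given a bit $b$ and $\Delta$ strings (repetitions allowed), whether the strings name exactly the sets in $N(p)$ for some point $p$ with label $b$.*

**Proof.** Items 2 and 3 are Claims 3 and 5. Item 1 follows by induction on $r$: level $\ell$ has $4^\ell$ nodes, $|\mathcal I|$ and $d$ are constants, and passing from $r-1$ to $r$ adds at most $d+d/2+2$ to the degree.

For item 4, a point is a tuple $(u_m,I_m,\dots,u_2,I_2,a,b)$. Name a set by the nodes at which it is successively local, followed by its description as an edge set, a final set or a singleton. One member of $N(p)$ comes from the singleton $\{(a,b)\}$. Its name determines all of $p$ except the $I_r$, which have $O(1)$ possible values. Hence the given strings yield $O(1)$ candidates for $p$.

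Checking that a candidate is a point, and listing the names in $N(p)$, takes $O(1)$ additions, subtractions, comparisons, shifts and truncations of $O(h)$-bit numbers. Each of these has depth $O(\log h)$. ■

### 3.3 From Covers to 1-Decision Lists

**Theorem 7** *For arbitrarily large $L$ there is a sample $M$, with $O(L\log^{m-1}L)$ examples and variables, whose shortest 1-decision list has length $L$, while $M^m$ has an $m$-decision list of length $O(L\log^{m-1}L)$.*

**Proof.** We neutralize negative literals by a device similar to that of [3, Section 3.2]. Add to $H$ two points $z_0,z_1$, with labels $0,1$, lying in none of the old sets. Add one set $G$, consisting of $z_0$ and the old points with label 1. The sample has one variable for each set, and its examples are the incidence vectors of the points.

Given fewer than $c\,4^h$ literals, let $R$ be an obstacle for the old sets among them. Then $R\cup\{z_0,z_1\}$ is an obstacle for all of them, since $G$, its complement, and the complement of any old set meet it in both labels. So does the empty monomial. Hence $L\ge c\,4^h$.

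For the upper bounds, take the sequences of Theorem 6 for $j=1$ and $j=m$. Extend them by Lemma 4, with $Z$ the set of old points, $E_0=G$, and $E_1$ the complement of $G$. Each box is a monomial with $j$ literals. This gives $L=O(4^h)$ and an $m$-decision list of length $O(4^hh^{m-1})$. ■

## 4 Mass Production for General Decision Lists

The sample of Theorem 7 has a 2-decision list of constant length. Two edge sets $E_{u,i,b}$ and $E_{u,i',b}$ with different children have an intersection of a single label, and $O(1)$ such intersections cover the root region.

We can discourage intersections by splitting each set into $w$ pieces, independently for different sets, so that an intersection of two sets falls into $w^2$ pieces. But the list for $m$ copies then grows by a factor $w^m$, and $w$ must be about as large as the length we want to protect. We need a system in which the same price $w$ protects a length of about $w^k$.

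From now on $H=H_m(h)$ and $w=c\,4^h$, with $h$ large enough that $w\ge2$.

### 4.1 Powers That Resist Intersections

Let $H^{[1]}=H$. For $k\ge2$, a point of $H^{[k]}$ is a tuple

$$z=\big(p,\ \beta,\ (z_S)_{S\in N(p)}\big),$$

where $p$ is a point of $H$, $\beta$ is a bit, and each $z_S$ is a point of $H^{[k-1]}$ with label $\beta$. The label of $z$ is $\lambda(p)\oplus\beta$.

The sets of $H^{[k]}$ are indexed by words of $k$ sets of $H$. The set $S\sigma$ contains $z$ iff $p\in S$ and $z_S\in\sigma$. The degree is at most $\Delta^k$. Each set containing $p$ thus has a private instance from which to learn $\beta$, and an intersection of two such sets gains nothing from looking at two private instances.

**Claim 8** $s_j(H^{[k]})\le s_j(H)^k$.

**Proof.** In an optimal sequence for $H$, replace each box $S_1\times\dots\times S_j$ by the run of boxes $S_1\sigma_1\times\dots\times S_j\sigma_j$, where $\sigma_1\times\dots\times\sigma_j$ goes through an optimal sequence for $H^{[k-1]}$. A tuple lies in some box of this run iff its $p$-components lie in $S_1\times\dots\times S_j$. So the first run containing it determines the labels $\lambda(p)$, and the first box containing it in that run determines the bits $\beta$. ■

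A *term* $T$ is a collection of sets. It stands for their intersection, the empty term standing for the whole space. Its *weight* is $w^{|T|}$. Put

$$\Lambda_k=w^2(w/2)^{k-1}.$$

**Lemma 9** *Every family $\mathcal G$ of terms of $H^{[k]}$ with total weight less than $\Lambda_k$ has an obstacle.*

**Proof.** For $k=1$, no term has two sets and fewer than $w$ terms have one. Theorem 6 applies.

Let $k\ge2$, and write $T_S=\{\sigma:S\sigma\in T\}$. Call $T$ *simple at $S$* if it is non-empty and all its words start with $S$. Call it *branching* if its words have at least two different first letters. Call $S$ *paid* if the terms of $\mathcal G$ that are simple at $S$ have total weight at least $\Lambda_{k-1}/2$. Fewer than $w$ sets are paid, so the paid sets have an obstacle $R_0$ in $H$.

For each $S$, form a family $\mathcal G_S$ of terms of $H^{[k-1]}$. It contains all non-empty $T_S$ with $T\in\mathcal G$ branching. If $S$ is unpaid, it also contains all $T_S$ with $T\in\mathcal G$ simple at $S$.

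A branching term has $|T_S|\le|T|-1$, so the first group has weight less than $\Lambda_k/w=\Lambda_{k-1}/2$. The second group also has weight less than $\Lambda_{k-1}/2$. By induction, $\mathcal G_S$ has an obstacle $R_S$.

Let $R$ consist of the points of $H^{[k]}$ with $p\in R_0$ and with $z_S\in R_S$ for all $S\in N(p)$. Every $R_S$ contains both labels. Hence any choice of $p\in R_0$, of $\beta$, and of some components $z_S\in R_S$ with label $\beta$ can be completed to a point of $R$. In particular $R$ contains both labels.

Suppose $T\in\mathcal G$ contains the point $(p,\beta,(z_S))$ of $R$. We find a point of $R$ in $T$ with the other label.

- Suppose $T$ is simple at a paid set $S$. Replace $p$ by a point of $R_0\cap S$ with the other label, keep $\beta$ and $z_S$, and complete.
- Otherwise every non-empty $T_S$ belongs to $\mathcal G_S$ and contains $z_S\in R_S$. It therefore contains a point of $R_S$ with label $1-\beta$. Keep $p$, flip $\beta$, use these points as the new $z_S$, and complete. ■

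### 4.2 Encoding Weights by Variables

We now define a sample $M$ in which a term costs about as many rules as its weight. Name the sets of $H^{[k]}$ by strings of $\nu=O(kh)$ bits, obtained by concatenating $k$ names from Theorem 6. Put

$$q=\lceil3\log\Lambda_k\rceil,\qquad Q=q+\Delta^k .$$

A *card* is a block of $\nu+1$ variables. Its first $\nu$ bits are its name, and it is *on* if the whole block has odd parity. An input consists of $Q$ *slots*, each made of $2h$ pairs of cards. A slot *holds* a name if each of its pairs has a card that is on and bears this name. There are $n_0=4hQ(\nu+1)$ variables.

An input *represents* a point $z$ of $H^{[k]}$ if the names held by its slots are exactly the names of the sets in $N(z)$. The examples of $M$ are the inputs that represent a point, and each has the label of that point. This is well defined because $N(z)$ determines the label.

**Lemma 10** *We have $\mathrm{DL}(M^j)\le(Q4^h)^j\,s_j(H)^k$ for $j\le m$, and $\mathrm{DL}(M)\ge\Lambda_k/2$.*

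**Proof.** The condition that a given name is held is a disjunction of $Q4^h$ monomials, one for each choice of a slot and of a card in each of its pairs. So each box of Claim 8 can be replaced by $(Q4^h)^j$ rules.

For the lower bound, suppose a list of length $s<\Lambda_k/2$ computes $M$. For a monomial $\mu$ of the list, let $T(\mu)$ be the set of names $\sigma$ with the following property: in some slot, every pair has a card that $\mu$ fixes completely, to be on with name $\sigma$. We may discard rules that no example satisfies, so $T(\mu)$ is a term of $H^{[k]}$.

We apply a random restriction, in the spirit of [8]. Independently in each pair, choose one of the two cards and fix it to a uniformly random string of even parity. Say that $\mu$ *survives* if it is consistent with the restriction.

Each bit of a fixed card is uniform. So a monomial that touches more than $q$ pairs survives with probability at most $(3/4)^q\le1/\Lambda_k$. Also, $\mu$ forces at least $2h|T(\mu)|$ cards to be on, and none of these may be chosen if $\mu$ is to survive. It therefore survives with probability at most $4^{-h|T(\mu)|}\le w^{-|T(\mu)|}$. The expected total weight of the terms of surviving rules is thus at most $s$.

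By the union bound and Markov's inequality, there is a restriction under which

- every surviving monomial touches at most $q$ pairs, and
- the terms of the surviving rules have total weight less than $\Lambda_k$.

Fix this restriction, and consider only inputs that extend it.

We claim that a surviving $\mu$ is satisfied by some input representing $z$ if and only if $T(\mu)\subseteq N(z)$. Necessity is clear. For sufficiency, fill in the slots touched by $\mu$ so as to satisfy $\mu$, switching off every card that $\mu$ does not fix completely. These slots hold only names in $T(\mu)$. At least $\Delta^k$ slots are untouched, and each of their pairs has a free card. Use them to hold the names of $N(z)$, and switch off all remaining cards. This proves the claim. The same construction shows that every point is represented by some input.

Given $z$, take the first surviving rule $\mu$ with $T(\mu)\subseteq N(z)$. An input that represents $z$ and satisfies $\mu$ satisfies no earlier rule, so the value of this rule is the label of $z$. Hence the terms of the surviving rules form an admissible sequence covering all points of $H^{[k]}$. Its weight is less than $\Lambda_k$, contradicting Lemma 9. ■

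**Claim 11** *Membership in the domain of $M$ is decided by a fan-in 2 circuit of depth $O(\log n_0)$.*

**Proof.** By induction on $k$, a non-empty set $\Omega$ of $k$-letter words equals $N(z)$ for some point $z$ with label $b$ iff the following two conditions hold.

1. For each proper prefix $\alpha$ of a word in $\Omega$, the letters that follow $\alpha$ in $\Omega$ form $N(p_\alpha)$ for some point $p_\alpha$ of $H$.
2. For each word in $\Omega$, the exclusive-OR of $\lambda(p_\alpha)$ over its $k$ proper prefixes is $b$.

The circuit first decides, for each card, whether its slot holds its name, and requires this for at least one card. For each such card and each proper prefix $\alpha$ of its name, it tries all $\Delta$-tuples of such cards with prefix $\alpha$. It checks that the tuple exhibits all letters following $\alpha$, and applies item 4 of Theorem 6 to these letters. This verifies condition 1 and finds $\lambda(p_\alpha)$. Condition 2 is then a comparison of parities.

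Besides one layer of the circuits from Theorem 6, this takes $O(1)$ layers of NOT, AND, OR and parity gates of fan-in $n_0^{O(1)}$. ■

## 5 Mass Production for Total Functions

Giving the value 0 to all non-examples could destroy the short list for $m$ copies. Instead we append to each example a certificate that it is an example. A wrong certificate should be recognized by a short DNF, while a correct one should be of no help to a monomial. We obtain this by spreading Kilian's randomization [6] of Barrington's programs over a grid.

**Lemma 12** *Let $M$ be a sample on $n_0$ variables whose domain is decided by a fan-in 2 circuit of depth $O(\log n_0)$. There are a total function $f$ on $n_0^{O(1)}$ variables and a number $V=n_0^{O(1)}$ such that $\mathrm{DL}(f)\ge\mathrm{DL}(M)$ and, with $\mathrm{DL}(M^0)=1$,*

$$\mathrm{DL}(f^m)\le\sum_{j=0}^m\binom mj V^{m-j}\,\mathrm{DL}(M^j).$$

**Proof.** Let $U$ be the domain, and take $\gamma_1,\dots,\gamma_t$ from Theorem 1, with $t=n_0^{O(1)}$. Put $P=3n_0+1$. Consider the grid on $\{0,\dots,(t+1)P\}\times\{0,\dots,P\}$, with edges directed rightwards and upwards.

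A labeling of its edges by elements of $S_5$ is *valid for $x$* if

- for each $a\in[t]$, the edge from $(aP,0)$ to $(aP+1,0)$ has label $\gamma_a(x)$;
- all other boundary edges have label 1;
- in each unit square, the two directed paths from the lower left to the upper right corner have the same product.

The last condition holds iff there is a function $\pi$ on the vertices, with $\pi(0,0)=1$, such that each edge $u\to v$ has label $\pi(u)^{-1}\pi(v)$. Hence a valid labeling exists iff $x\in U$. In that case $\pi$ is arbitrary in the interior. It equals 1 on the left, top and right sides, and on the bottom side

$$\pi(i,0)=\prod_{a\in[t]:\ aP<i}\gamma_a(x).$$

Encode each label by 7 bits, through a fixed map onto $S_5$, and write each of these bits as the exclusive-OR of two variables. Let $y$ denote these variables. Define $f(x,y)=M(x)$ if $y$ encodes a labeling valid for $x$, and $f(x,y)=0$ otherwise.

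*The upper bound.* Each validity condition involves $O(1)$ variables. So the invalid inputs are exactly those satisfying one of $V=n_0^{O(1)}$ *violation monomials*.

Go through the subsets $J\subseteq[m]$ in order of increasing size. For each choice of a violation monomial in every copy outside $J$, append an optimal list for $M^{|J|}$ on the copies in $J$. Conjoin the chosen monomials to its rules, and output 0 for the copies outside $J$. An input whose set of valid copies is $J_0$ can satisfy a rule only if $J\supseteq J_0$. It does satisfy a rule with $J=J_0$, and the first such rule has the correct value.

*The lower bound.* Suppose a list for $f$ has fewer than $\mathrm{DL}(M)\le2^{n_0}$ rules. In each pair of $y$-variables, fix a random one to a random value. A monomial that touches more than $3n_0$ edges survives with probability at most $(3/4)^{3n_0}<2^{-n_0}$. So some restriction kills all such monomials. Under it, every labeling can still be encoded.

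A surviving rule $\mu$ now consists of a monomial in $x$ and of constraints on the individual labels of fewer than $P$ edges. Let $U_\mu$ be the set of $x\in U$ for which some valid labeling satisfies $\mu$. We claim that $U_\mu$ is empty or is the intersection of $U$ with a subcube.

The connected components formed by the constrained edges share no vertices, so the values of $\pi$ can be chosen separately on each. It suffices to show that, for $x\in U$, the solvability of one component depends on at most one variable of $x$.

If the component misses the bottom side, all its prescribed values are 1, whatever $x$ is. Otherwise it misses the top side, and its horizontal coordinates lie in an interval $[i,i']$ with $i'-i<P$. This interval contains at most one multiple of $P$. So each prescribed value is $\pi(i,0)$ or $\pi(i,0)\gamma_a(x)$, where $a$ and the choice between the two depend only on positions in the grid. Multiplying all values on the component on the left by $\pi(i,0)^{-1}$ changes no label. Solvability therefore depends only on $\gamma_a(x)$, which proves the claim.

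Replace each surviving rule $\mu$ by a monomial defining $U_\mu$ on $U$, dropping the rule if $U_\mu$ is empty. Every $x\in U$ lies in some $U_\mu$. For the first such $\mu$, a witnessing valid input $(x,y)$ satisfies $\mu$ and no earlier rule, so the rule has value $M(x)$. The new list computes $M$ with fewer than $\mathrm{DL}(M)$ rules, a contradiction. ■

**Theorem 13** *For all sufficiently large $h$ and all $1\le k\le h$, there is a total Boolean function $f$ on $(h2^k)^{O(1)}$ variables with*

$$\mathrm{DL}(f)\ge4^{hk}\,2^{-O(k)}\qquad\text{and}\qquad\mathrm{DL}(f^m)\le4^{hk}\,2^{O(h+k\log h)} .$$

**Proof.** Take the sample $M$ of Section 4.2. It has $Q=O(kh)+\Delta^k$ slots and $n_0=(h2^k)^{O(1)}$ variables. By Claim 11 we may apply Lemma 12 to it. Lemma 10 then gives

$$\mathrm{DL}(f)\ge\Lambda_k/2\ge(c\,4^h/2)^k .$$

By Theorem 6 there is a constant $C$ with $s_j(H)\le C4^hh^{m-1}$ for all $j\le m$. So Lemmas 10 and 12 give

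$$\mathrm{DL}(f^m)\le(V+Q4^h)^m\,(C4^hh^{m-1})^k .$$

Since $k\le h$, the first factor is $2^{O(h)}$. ■

**Corollary 14** *For every $m$ there are total Boolean functions $f$ on $n$ variables, for arbitrarily large $n$, with $\mathrm{DL}(f)=2^{n^{\Omega(1)}}$ and*

$$\mathrm{DL}(f^{\oplus m})\le\mathrm{DL}(f^m)\le\mathrm{DL}(f)^{1+O(1/\log n)} .$$

**Proof.** Take $k=\lceil\log h\rceil$. Then $n=h^{O(1)}$ and $\log\mathrm{DL}(f)=\Theta(h\log h)$, while $\mathrm{DL}(f^m)/\mathrm{DL}(f)=2^{O(h)}$. ■

With more variables the overhead can be made smaller. Taking $k=\lceil h/\log h\rceil$ gives functions with $L=\mathrm{DL}(f)=n^{\Omega(\log n)}$ and $\mathrm{DL}(f^m)\le L\cdot2^{O(\sqrt{\log L\log\log L})}$.

Finally we return to trees. By [3], a tree with $s$ leaves for $f^{\oplus m}$ yields a tree with at most $s^{1/m}$ leaves for $f$. If nodes may test monomials, no exponent below 1 is valid.

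**Corollary 15** *Let $m\ge2$ and $\epsilon>0$, and consider decision trees whose nodes test arbitrary monomials. There are total functions $f$ on $n$ variables, for arbitrarily large $n$, such that $f^{\oplus m}$ has a tree with $s=2^{n^{\Omega(1)}}$ leaves, but every tree for $f$ has more than $s^{1-\epsilon}$ leaves.*

**Proof.** The least number of leaves in such a tree equals the decision list length. Indeed, a list is a tree shaped like a path. Conversely, suppose the root of a tree tests $\mu$, and convert both subtrees to lists recursively. Conjoin $\mu$ to every rule of the list for the positive branch, and append the list for the negative branch. The result has at most one rule per leaf. Now apply Corollary 14. ■
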